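# GLOBAL CONVERGENCE OF SHAPE GRADIENT METHODS FOR A RECTANGULAR DAM WITH VERTICAL LAYERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dam problem is treated as an optimal shape design problem. The cost compares a primal and a dual flow, and the outflow condition is imposed on the dual one. The dam is rectangular, the tailwater level is positive, and the permeability is any measurable function of the horizontal variable between two positive constants. We prove that the square of the cost is bounded by the size of its shape derivative, for all graphs between a fixed lower bound of the free boundary and the upstream level. Steepest descent therefore converges to the free boundary from every such graph, with cost $O(n^{-1/3})$ after $n$ steps. A version for piecewise linear graphs of bounded slope is also given.

## 1. Introduction

Consider a dam $(0,L)\times(0,y_1)$ on an impervious base $\Gamma_0$, between two reservoirs with levels $y_1>y_2>0$. Its wet part $\Omega(\varphi)$ lies under an unknown graph $\Gamma(\varphi)$, and the piezometric head $u$ satisfies

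$$
(1.1)\qquad
\begin{cases}
\nabla\cdot(k\nabla u)=0 &\text{in }\Omega(\varphi),\\
u=y_i &\text{on }\Gamma_i,\ i=1,2,\\
u=y &\text{on }\Gamma(\varphi)\cup\Gamma_\sigma(\varphi),\\
k\,\partial u/\partial\nu=0 &\text{on }\Gamma(\varphi)\cup\Gamma_0,\\
k\,\partial u/\partial\nu\le0 &\text{on }\Gamma_\sigma(\varphi).
\end{cases}
$$

Here $k$ is the permeability, $\Gamma_1,\Gamma_2$ are the submerged parts of the walls, and $\Gamma_\sigma(\varphi)$ is the seepage face.

In the optimal control approach, one of the two conditions on $\Gamma(\varphi)$ is moved into a cost functional, which is then minimized by a gradient method. The approach goes back to Begis and Glowinski [**3**]. Haslinger, Hoffmann and Mäkinen [**13**] introduced a cost based on the dual formulation, of the type now named after Kohn and Vogelius [**15**]. For $k\equiv1$ they showed that a sufficiently smooth stationary graph without vertical tangents solves (1.1). They also proved subsequential convergence of global minimizers of the discrete problems.

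These results leave open whether an optimization run approaches the free boundary. The iterates may develop spikes, slits or oscillations, so their derivatives could tend to zero without any smooth stationary graph appearing in the limit. The authors of [**13**] point out that it is hard to tell a computed local optimum from a global one.

The same gap is present in later work on shape optimization. The convergence theory based on the shape Hessian is local [**9**], [**12**]. For steepest descent with Lipschitz deformations [**7**], Deckelnick, Herbert and Hinze [**8**] prove that the shape derivative tends to zero, which does not identify a global minimizer. Cardaliaguet and Ley [**6**] prove convergence to equilibrium of time-continuous viscosity flows for problems of Bernoulli type. We know of no earlier proof that a shape gradient method for the dam problem converges from an arbitrary initial shape.

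We give such a proof, with a rate, when $k=k(x)$ is measurable and $0<k_0\le k\le k_1$. This includes homogeneous dams and dams with any number of vertical layers. The trial domains contain a fixed part of the true wet region, as in [**13**]. No compactness, smoothness, monotonicity or concavity is required of them. Our cost $F$ is that of [**13**] with two changes: the energy norm is used, and the outflow condition is imposed on the dual comparison field (Remark 2.2). With exactly solved state problems, the results are the following.

1. Every admissible graph satisfies $F(\varphi)^2\le C\delta(\varphi)$, where $\delta$ is the size of the shape derivative on admissible Lipschitz deformations (Theorem 4.1).
2. Steepest descent satisfies $F(\varphi^n)\le Cn^{-1/3}$, uniformly in the initial graph. The free boundary, the velocity and the discharge converge at algebraic rates (Theorem 5.1).
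3. Among piecewise linear graphs with mesh size $h$ and slope at most $h^{-1/2}$, *every* stationary point has cost $O(h^{1/2})$. A conditional gradient method reaches this level in $O(h^{-3/2})$ steps (Theorem 6.1).

All three follow from Theorem 3.1: from each admissible graph there starts a straight segment along which the cost falls at a fixed relative rate.

Three classical tools enter the proof. They are the Baiocchi transformation [**2**], [**4**], comparison by maxima and minima as in [**1**], and interpolation of level sets, familiar from Brunn–Minkowski inequalities [**5**]. The last rests on the well-known convexity of the Dirichlet integral in partial hodograph variables, and it applies only to flows with the same values on the base. The main point is to control these unknown values, which we do by sliding exact solutions with other upstream levels. The algorithms themselves use neither these solutions nor the Baiocchi transformation.

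## 2. Setting of the problem

Let $\Pi=(0,L)\times(0,\infty)$, $\Omega(\varphi)=\{(x,y)\in\Pi\mid y<\varphi(x)\}$, $e=(0,1)$ and $\operatorname{curl}\psi=(\psi_y,-\psi_x)$. We write $\|\cdot\|$ for the norm of $L^2(\Pi)$ and $\wedge,\vee$ for minimum and maximum. Put

$$
s(x)=\int_0^x\frac{dx'}{k(x')},\qquad s_L=s(L),\qquad \xi=\frac{s}{s_L},
$$

$$
\Sigma_0=(0,L)\times(0,y_2),\qquad \Sigma=(0,L)\times(0,y_2/2).
$$

The unknowns are the pressure $p=u-y$ and a stream function $\psi$, both extended by zero.

**Definition 2.1.** Let $H\ge y_2$. A *triple of level $H$* is $T=(\varphi,p,\psi)$, where $\varphi:(0,L)\to[y_2,H]$ is measurable, the functions $p,\psi\in H^1(\Pi)$ vanish a.e. outside $\Omega(\varphi)$, and

$$
\begin{gathered}
p(0,y)=(H-y)_+,\qquad p(L,y)=(y_2-y)_+,\\
\psi(\cdot,0)\text{ is a constant }Q(\psi),\qquad \psi(L,y)\ge0\ \text{ for }y>y_2 .
\end{gathered}
$$

Its *residual* and its *cost* are

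$$
R=k(\nabla p+1_{\Omega(\varphi)}e)-\operatorname{curl}\psi,\qquad J(T)=\frac12\int_\Pi k^{-1}|R|^2 .
$$

**Lemma 2.1.** *For a triple of level $H$,*

$$
J(T)=A(p)+B_H(\psi)+\frac12\int_0^Lk\varphi\,dx, \tag{2.1}
$$

*where*

$$
\begin{aligned}
A(p)&=\frac12\int_\Pi k|\nabla p|^2-\int_0^Lk\,p(x,0)\,dx,\\
B_H(\psi)&=\frac12\int_\Pi k^{-1}|\nabla\psi|^2-(H-y_2)Q(\psi)+\int_{y_2}^\infty\psi(L,y)\,dy .
\end{aligned}
$$

*Proof.* Since $\psi$ is constant on the base,

$$
\int_\Pi\nabla q\cdot\operatorname{curl}\psi=0\quad\text{whenever }q\in H^1(\Pi)\text{ vanishes on both walls}. \tag{2.2}
$$

So $\int\nabla p\cdot\operatorname{curl}\psi$ may be computed with $(H(1-\xi)+y_2\xi-y)_+$ in place of $p$. Green's formula gives the value

$$
(H-y_2)Q(\psi)+\int_0^{y_2}\psi(L,y)\,dy-\int_0^H\psi(0,y)\,dy .
$$

Now expand the square in $J$, integrate $kp_y$ and $\psi_x$, and use $\psi=0$ for $y>H$. ∎

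**Lemma 2.2.** *Fix $H$ and $\varphi$ for which a triple exists. Then $J$ has a unique minimizer $(p,\psi)$, called the pair of states. Both functions are nonnegative and nonincreasing in $y$. Moreover*

$$
\nabla\cdot(k\nabla p)=0\ \text{ and }\ p\ge y_2-y\ \text{ in }\Sigma_0,\qquad p_y=-1\ \text{ on }\Gamma_0, \tag{2.3}
$$

$$
s_LQ(\psi)=\int_0^Lk^{-1}\psi(x,b)\,dx+(H-y_2)\,b\qquad(0<b<y_2). \tag{2.4}
$$

*Proof.* The functionals $A$ and $B_H$ are coercive and strictly convex on the closed convex sets in question, so the minimizers exist and are unique. Taking positive parts does not increase either functional. Nor does replacing $\psi\ge0$ by $\psi\wedge Q(\psi)$. Hence $p\ge0$ and $0\le\psi\le Q(\psi)$.

Let $v^\#(x,\cdot)$ be the nonincreasing rearrangement of $v(x,\cdot)$ on $(0,\infty)$. On a.e. vertical line, rearrangement does not increase $\int v_y^2\,dy$. It does not increase $\int v_x^2\,dy$ either, because it is nonexpansive in $L^2(0,\infty)$. For the same reason it commutes with traces on the walls. Thus $(\varphi,p^\#,\psi^\#)$ is a triple of level $H$, and

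$$
p^\#(\cdot,0)\ge p(\cdot,0),\qquad Q(\psi^\#)=Q(\psi),\qquad \int_{y_2}^\infty\psi^\#(L,y)\,dy\le\int_{y_2}^\infty\psi(L,y)\,dy .
$$

As $k$ does not depend on $y$, uniqueness gives $p=p^\#$ and $\psi=\psi^\#$.

The equations in (2.3) are the Euler equations of $A$. The inequality follows from the maximum principle for $p-(y_2-y)$ in $\Sigma_0$. Finally, (2.4) is the Euler equation of $B_H$ in the direction $(b-y)_+$. ∎

We shall need the exact solutions for all upstream levels.

**Lemma 2.3.** *For each $H\ge y_2$ there is a triple $T_H=(\varphi_H,p_H,\psi_H)$ of level $H$ with $J(T_H)=0$ and*

$$
Q_H:=Q(\psi_H)=\frac{H^2-y_2^2}{2s_L}.
$$

*The function $\varphi_H$ is nonincreasing in $x$ and nondecreasing in $H$, and $\varphi_H\ge H(1-\xi)+y_2\xi$. For $H,H'$ in a bounded set,*

$$
\|p_H-p_{H'}\|_{L^2(\Sigma)}\le C|H-H'|. \tag{2.5}
$$

*Proof.* Put $W=\frac12(H-y)_+^2(1-\xi)+\frac12(y_2-y)_+^2\xi$. Let $w=w_H$ minimize $\int k(\frac12|\nabla w|^2+w)$ on $(0,L)\times(0,H+1)$, among nonnegative functions with boundary values $W$. By the standard theory [**14**], $0\le\nabla\cdot(k\nabla w)\le k$, with equality on the right in $\{w>0\}$.

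In the variables $(s,y)$ we have $k\nabla\cdot(k\nabla w)=w_{ss}+k^2w_{yy}$. Expanding $w-W$ in a sine series in $y$ shows that $w_{yy},w_{sy}\in L^2$, and then $w_{ss}\in L^2$. Consequently

$$
\nabla\cdot(k\nabla w)=k\,1_{\{w>0\}}. \tag{2.6}
$$

Call $v\ge0$ a supersolution if $\nabla\cdot(k\nabla v)\le k$, and a subsolution if $\nabla\cdot(k\nabla v)\ge k1_{\{v>0\}}$. Testing with the positive part of the difference shows that an ordering with $w$ on the boundary persists inside.

The functions $\frac12(H-y)_+^2$ and $W(x,0)$ are supersolutions above $w$. The first shows that $w$, extended by zero, solves (2.6) in $\Pi$. The second shows that $w(x,y+b)\le w(x,y)$ on $\partial\Pi$ for $b>0$, and hence in $\Pi$. So $\{w>0\}=\Omega(\varphi_H)$ with $\varphi_H\le H$. The subsolution $\frac12(H(1-\xi)+y_2\xi-y)_+^2$ gives the lower bound for $\varphi_H$. Comparison also shows that $w_H$ increases with $H$ and that $|w_H-w_{H'}|\le C|H-H'|$.

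Set $p_H=-w_y$ and $\psi_H=-w_s$. These functions belong to $H^1(\Pi)$ and have the required traces. In particular $\psi_H(L,y)\ge0$ for $y>y_2$, because $w\ge0=w(L,y)$. Equation (2.6) says that $R=0$. Thus $p_H,\psi_H$ are the states of $\varphi_H$, and Lemma 2.2 gives $w_s\le0$. Hence $\varphi_H$ is nonincreasing.

Finally, the function

$$
w_H-w_{H'}-\tfrac12\big[(H-y)^2-(H'-y)^2\big](1-\xi)
$$

solves the homogeneous equation in $\Sigma_0$, vanishes on the walls and the base, and is bounded by $C|H-H'|$. Caccioppoli's inequality gives (2.5). ∎

The triple $T_*=(\varphi_*,p_*,\psi_*):=T_{y_1}$ is Baiocchi's weak solution of (1.1), with discharge $Q_*=Q_{y_1}$.

**Definition 2.2.** Fix $y_0\in(y_2,y_1)$ with $y_0\le\varphi_*$, and put $\ell=y_1(1-\xi)+y_2\xi$ and $\gamma=\ell\vee y_0$. The *admissible graphs* are

$$
\mathcal O=\{\varphi\text{ measurable}\mid\gamma\le\varphi\le y_1\}.
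$$

For $\varphi\in\mathcal O$ let $F(\varphi)=J(\varphi,p,\psi)$, where $p,\psi$ are the states of level $y_1$.

The optimal shape design problem is

$$
(\mathrm P)\qquad\text{minimize }F\text{ over }\mathcal O .
$$

By Lemma 2.3, $\varphi_*\in\mathcal O$ and $F(\varphi_*)=0$. From now on $c,C$ denote positive constants depending only on $L,y_0,y_1,y_2,k_0,k_1$. The pair $((\ell-y)_+,0)$ is a competitor for every $\varphi\in\mathcal O$, so (2.1) gives

$$
F(\varphi)+\|\nabla p\|+\|\nabla\psi\|+Q(\psi)\le C\qquad\text{on }\mathcal O. \tag{2.7}
$$

**Remark 2.1.** A number $y_0$ as in Definition 2.2 always exists. For a homogeneous rectangular dam it is classical that the Baiocchi function $v$ satisfies $v_{yy}\le1$, and that the free boundary ends strictly above $y_2$; see [**11**, Chapter 2] and [**16**]. Take $v$ for the homogeneous dam of length $k_1s_L$, with horizontal variable $k_1s$. It has the same boundary values as $w_{y_1}$, and

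$$
v_{ss}+k^2v_{yy}-k^21_{\{v>0\}}=(k_1^2-k^2)(1_{\{v>0\}}-v_{yy})\ge0 .
$$

Thus $v\le w_{y_1}$, and any $y_0$ between $y_2$ and the exit height of this homogeneous dam will do.

**Remark 2.2.** For Lipschitz $\varphi$, the function $u=p+y$ solves the state problem of [**13**], and

$$
F(\varphi)=\min_\mu\ \frac12\int_{\Omega(\varphi)}k^{-1}|k\nabla u-\mu|^2 .
$$

Here $\mu$ runs over the divergence free fields with $\mu\cdot\nu=0$ on $\Gamma_0\cup\Gamma(\varphi)$ and $\mu\cdot\nu\le0$ on $\Gamma_\sigma(\varphi)$. The field $\operatorname{curl}\psi$ satisfies the last condition by Lemma 2.2. Dropping that condition and the weight $k^{-1}$ gives the cost of [**13**], which is therefore at most $k_1F$.

## 3. Descent along segments

This section is devoted to the following property of the cost.

**Theorem 3.1.** *There are constants $H_1>y_1$ and $c>0$ with the following property. For every $\varphi\in\mathcal O$, one of the graphs*

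$$
\chi=\varphi\wedge\varphi_H\ \ (y_1\le H\le H_1),\qquad
\chi=\varphi\vee\varphi_H\ \ (y_2\le H\le y_1),\qquad
\chi=\varphi_* \tag{3.1}
$$

*satisfies*

$$
F((1-t)\varphi+t\chi)\le(1-ct)\,F(\varphi)\qquad\text{for all }t\in[0,1].
$$

All graphs in (3.1) belong to $\mathcal O$ by Lemma 2.3. Three lemmas prepare the proof.

**Lemma 3.1.** *Let $T^i=(\varphi^i,p^i,\psi^i)$, $i=0,1$, be triples of level $y_1$, with $p^i,\psi^i$ nonnegative and nonincreasing in $y$. Suppose that $p^0=p^1$ and $\psi^0=\psi^1$ on $\Gamma_0$. Then for $t\in[0,1]$ there is a triple $T^t$ of level $y_1$, with graph $(1-t)\varphi^0+t\varphi^1$, such that*

$$
J(T^t)\le(1-t)J(T^0)+tJ(T^1).
$$

*Proof.* Let $(v^i,a)$ stand for either $(p^i,k)$ or $(\psi^i,k^{-1})$. For $z>0$ put

$$
Y^i(x,z)=|\{y>0\mid v^i(x,y)>z\}|,\qquad Y^t=(1-t)Y^0+tY^1 .
$$

Let $v^t(x,\cdot)$ be the nonincreasing function with distribution function $Y^t(x,\cdot)$. It vanishes above $(1-t)\varphi^0+t\varphi^1$. We claim that

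$$
\int a|\nabla v^t|^2\le(1-t)\int a|\nabla v^0|^2+t\int a|\nabla v^1|^2. \tag{3.2}
$$

We also claim that $v^t$ has the common trace on the base, and that its traces on the walls are obtained from those of $v^0,v^1$ by the same interpolation.

Work on $[0,L]\times[0,y_1+1]$. Suppose first that the $v^i$ are smooth, have $v^i_y<0$, vanish on the top, and equal $g(x)$ on the base. Then $Y^i(x,\cdot)$ is the inverse of $v^i(x,\cdot)$ on the *common* interval $0<z<g(x)$. For $v=v^0,v^1,v^t$,

$$
\int a|\nabla v|^2\,dx\,dy=\int_0^L\!\int_0^{g(x)}a(x)\,\frac{1+Y_x^2}{|Y_z|}\,dz\,dx .
$$

The integrand is convex in $(Y_x,Y_z)$ for $Y_z<0$, so the claims hold in this case.

In general, reflect the $v^i$ evenly across the walls and mollify in $x$. Extend them to $y<0$ by their common base value, shift them slightly upwards, and mollify in $y$ on a smaller scale. Then add a small multiple of $y_1+1-y$. This produces functions $v^i_n\to v^i$ in $H^1$ of the kind just treated. On a.e. vertical line, and on the two walls,

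$$
\int|v^t_n-v^t|\,dy=\int|Y^t_n-Y^t|\,dz\le\sum_{i=0,1}\int|v_n^i-v^i|\,dy .
$$

So $v_n^t\to v^t$ in $L^1$, and weakly in $H^1$ by (3.2) for $v_n^t$. Lower semicontinuity and weak continuity of traces prove the claims.

It follows that $T^t=((1-t)\varphi^0+t\varphi^1,p^t,\psi^t)$ is a triple of level $y_1$. In (2.1) the terms on the base do not depend on $t$, and the area term is affine in $t$. The remaining term is

$$
\int_{y_2}^\infty\psi^t(L,y)\,dy=\int_0^\infty(Y^t(L,z)-y_2)_+\,dz,
$$

which is convex in $t$. ∎

**Lemma 3.2.** *Let $T=(\varphi,p,\psi)$ be a triple of level $H$ with $p\ge0$. Then*

$$
\|p-p_H\|+\|\psi-\psi_H\|+|Q(\psi)-Q_H|\le CJ(T)^{1/2}. \tag{3.3}
$$

*If in addition $\varphi\ge\varphi_H$ or $\varphi\le\varphi_H$, then*

$$
\|\varphi-\varphi_H\|_{L^1(0,L)}\le CJ(T)^{1/3}. \tag{3.4}
$$

*Here $C$ may also depend on an upper bound for $H$.*

*Proof.* Put $v=\int_y^\infty p$, $r=\int_y^\infty R_1$ and $d=v-w_H$. Then $\|r\|+\|r(\cdot,0)\|_{L^2(0,L)}\le C\|R\|$, and $d$ vanishes on both walls. The definition of $R$ and (2.6) give

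$$
d_y=p_H-p,\qquad kd_x=r-\psi+\psi_H, \tag{3.5}
$$

$$
\nabla\cdot(k\nabla d)=k\big(1_{\Omega(\varphi)}-1_{\Omega(\varphi_H)}\big)+r_x-R_2 . \tag{3.6}
$$

Take the second equation of (3.5) at $y=0$, divide by $k$, and integrate over $(0,L)$. This gives $|Q(\psi)-Q_H|\le C\|R\|$, and then $\|d(\cdot,0)\|_{H^1(0,L)}\le C\|R\|$.

Test (3.6) with $d-d_0$, where $d_0=d(x,0)(1-y/y_2)_+$. The difference of the two characteristic functions vanishes in $\Sigma_0$. Its product with $d$ is nonnegative, since $v$ and $w_H$ are nonnegative and vanish outside their respective domains. Hence $\|\nabla d\|\le C\|R\|$, and (3.5) yields (3.3).

For (3.4), test (3.6) with $\min(1,x/\varepsilon,(L-x)/\varepsilon)\cdot\min(1,y/y_2)$, where $0<\varepsilon\le1$. The difference of the characteristic functions now has one sign, so

$$
\|\varphi-\varphi_H\|_{L^1}\le C(\varepsilon^{-1/2}\|R\|+\varepsilon).
$$

Optimizing in $\varepsilon$ proves (3.4) when $\|R\|\le1$. For $\|R\|>1$ it is trivial. ∎

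**Lemma 3.3.** *Let $\sigma\in\mathbb R$ and let $f\in H^1(\Sigma_0)$ solve*

$$
\nabla\cdot(k\nabla f)=0,\qquad f_y=0\text{ on }\Gamma_0,\qquad f(0,\cdot)=\sigma,\qquad f(L,\cdot)=0 .
$$

*Then*

$$
\|f(\cdot,0)\|_{W^{1,\infty}(0,L)}\le C\big(|\sigma|+\|f\|_{L^2(\Sigma)}\big). \tag{3.7}
$$

*If $\sigma\ge0$ and $f_-=(-f)_+$, then*

$$
f(x,0)\ge\big(c\sigma-C\|f_-\|_{L^2(\Sigma)}\big)(1-\xi(x)). \tag{3.8}
$$

*Proof.* Let $e_j$ be the Dirichlet eigenfunctions of $-(ke_j')'=\mu_j^2ke_j$, orthonormal in $L^2(k\,dx)$, and let $y_2/4<b<y_2/2$. A solution with $\sigma=0$ and trace $\sum c_je_j$ on $y=b$ has the trace $g=\sum c_je_j/\cosh(\mu_jb)$ on the base. Therefore $\|(kg')'\|_{L^2}^2\le C\sum c_j^2$, and so

$$
\|g\|_{W^{1,\infty}}\le C\Big(\sum c_j^2\Big)^{1/2}. \tag{3.9}
$$

Applying this to $f-\sigma(1-\xi)$, with a suitable $b$, gives (3.7).

For (3.8), choose $b$ with $\|f_-(\cdot,b)\|_{L^2}\le C\|f_-\|_{L^2(\Sigma)}$. Let $f_1$ be the solution in $(0,L)\times(0,b)$ with zero values on the walls, zero flux through the base, and trace $f_-$ on $y=b$. By (3.9), $f_1(x,0)\le C\|f_-\|_{L^2(\Sigma)}(1-\xi)$.

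Put $\mu=\pi/(2b)$ and let $\Phi$ solve $\Phi_{ss}=\mu^2k^2\Phi$, with $\Phi=1$ at $x=0$ and $\Phi=0$ at $x=L$. This function is nonnegative and convex in $s$, and $-\Phi_s\ge c$ at $x=L$ by Gronwall's inequality. Hence $\Phi\ge c(1-\xi)$. The maximum principle gives $f+f_1\ge\sigma\Phi\cos\mu y$ in $(0,L)\times(0,b)$, and (3.8) follows. ∎

*Proof of Theorem 3.1.* Let $T=(\varphi,p,\psi)$ consist of $\varphi$ and its states. Write $g=p(\cdot,0)$, $g_H=p_H(\cdot,0)$, $g_*=g_{y_1}$ and $Q=Q(\psi)$. Maxima and minima of triples are taken componentwise.

*Step 1: the range of levels.* By (2.3), (2.7) and (3.7), applied to $p-(\ell-y)$, the function $g$ has a bounded Lipschitz constant and

$$
y_2\le g\le y_2+C(1-\xi).
$$

By (2.3) and (3.8), applied to $p_H-(y_2-y)$, we have $g_H\ge y_2+c(H-y_2)(1-\xi)$. Also $0\le Q\le C$, while $Q_H\to\infty$ as $H\to\infty$. We can thus fix $H_1>y_1$, independent of $\varphi$, such that

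$$
g_{y_2}=y_2\le g\le g_{H_1},\qquad Q_{y_2}=0\le Q\le Q_{H_1}.
$$

For $H,H'\in[y_2,H_1]$, (2.5) and (3.7) give

$$
|g_H-g_{H'}|\le C|H-H'|(1-\xi),\qquad |Q_H-Q_{H'}|\le C|H-H'| . \tag{3.10}
$$

*Step 2: sliding from above.* Let $H$ be the smallest level in $[y_1,H_1]$ such that

$$
g\le g_H\quad\text{and}\quad Q\le Q_H, \tag{3.11}
$$

and put $\sigma=H-y_1$. Then $T^+=T\wedge T_H$ is a triple of level $y_1$ with the same values on the base as $T$. Likewise $T\vee T_H$ is a triple of level $H$ with the same values on the base as $T_H$. Adding their costs term by term in (2.1), we find

$$
J(T^+)+J(T\vee T_H)=J(T)+J(T_H)=F(\varphi). \tag{3.12}
$$

So the gain $G_+:=F(\varphi)-J(T^+)$ is itself a cost, namely $J(T\vee T_H)$. Lemma 3.2 gives

$$
\|(p-p_H)_+\|+\|(\psi-\psi_H)_+\|\le CG_+^{1/2}. \tag{3.13}
$$

Apply (3.8) to $p_H-p$. Subtract the identities (2.4) for $\psi_H$ and $\psi$, and average over $b$. With (3.13), the two results are

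$$
g_H-g\ge(c\sigma-CG_+^{1/2})(1-\xi),\qquad Q_H-Q\ge c\sigma-CG_+^{1/2}.
$$

If $c\sigma>CG_+^{1/2}$, then $\sigma>0$, and by (3.10) a slightly smaller level would still satisfy (3.11). This contradicts the choice of $H$. Thus $\sigma\le CG_+^{1/2}$. Combining this with (2.5), (3.10), (3.11) and (3.13), we obtain

$$
\|(p-p_*)_+\|_{L^2(\Sigma)}+(Q-Q_*)_+\le CG_+^{1/2}. \tag{3.14}
$$

*Step 3: sliding from below.* Now let $H$ be the largest level in $[y_2,y_1]$ with $g\ge g_H$ and $Q\ge Q_H$, and put $\sigma=y_1-H$. The triple $T^-=T\vee T_H$ has level $y_1$ and the same values on the base as $T$. The triple $T\wedge T_H$ has level $H$. As in (3.12),

$$
G_-:=F(\varphi)-J(T^-)=J(T\wedge T_H),
$$

and so $\|(p_H-p)_+\|+\|(\psi_H-\psi)_+\|\le CG_-^{1/2}$. Applying (3.8) to $p-p_H$, and using (2.4), we get

$$
g-g_H\ge(c\sigma-CG_-^{1/2})(1-\xi),\qquad Q-Q_H\ge c\sigma-CG_-^{1/2}.
$$

The maximality of $H$ forces $\sigma\le CG_-^{1/2}$. Hence

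$$
\|(p_*-p)_+\|_{L^2(\Sigma)}+(Q_*-Q)_+\le CG_-^{1/2}. \tag{3.15}
$$

*Step 4: matching the exact solution on the base.* By (3.14), (3.15) and (3.7), applied to $p-p_*$,

$$
\|g-g_*\|_{W^{1,\infty}}+|Q-Q_*|\le C(G_++G_-)^{1/2}. \tag{3.16}
$$

Recall that $g_*\ge y_2>0$, that $g_*$ is Lipschitz, and that $g=g_*$ at $x=0$ and $x=L$. Therefore

$$
T^\circ=\Big(\varphi_*,\ \frac{g}{g_*}\,p_*,\ \frac{Q}{Q_*}\,\psi_*\Big)
$$

is a triple of level $y_1$ with the same values on the base as $T$. Since $T_*$ has zero residual, (3.16) gives $J(T^\circ)\le C(G_++G_-)$. Setting $G_\circ=F(\varphi)-J(T^\circ)$, we arrive at

$$
F(\varphi)\le G_\circ+C(G_++G_-).
$$

So one of $G_+,G_-,G_\circ$ is at least $cF(\varphi)$. The corresponding triple $T^+$, $T^-$ or $T^\circ$ has a graph $\chi$ of the form (3.1). Its pressure and stream function are nonnegative and nonincreasing in $y$, by Lemma 2.2. Lemma 3.1, applied to $T$ and this triple, completes the proof. ∎

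## 4. Sensitivity analysis and optimality conditions

The segments of Theorem 3.1 involve the unknown solutions $\varphi_H$. We now show that the shape derivative, which is computable from the states, detects them.

Let $\mathcal W$ be the space of Lipschitz functions $\eta$ on $[0,L]\times[0,y_1]$ which vanish for $x=0$ and for $y\le y_2$. We extend them to $y>y_1$ independently of $y$. The deformation $\mathcal F_t(x,y)=(x,y+t\eta(x,y))$ takes the graph $\varphi$ to

$$
\varphi_t(x)=\varphi(x)+t\,\eta(x,\varphi(x)).
$$

For a triple $(\varphi,p,\psi)$ of level $y_1$ define

$$
\begin{aligned}
D(p,\psi)\eta={}&\frac12\int_\Pi k\big[(p_x^2-p_y^2)\eta_y-2p_xp_y\eta_x\big]
+\frac12\int_\Pi k^{-1}\big[(\psi_x^2-\psi_y^2)\eta_y-2\psi_x\psi_y\eta_x\big]\\
&+\int_{y_2}^{y_1}\psi(L,y)\,\eta_y(L,y)\,dy+\frac12\int_0^Lk\,\eta(x,\varphi(x))\,dx .
\end{aligned}
$$

When $p,\psi$ are the states of $\varphi$, we write $F'(\varphi)\eta$ for this expression. By (2.7), $|F'(\varphi)\eta|\le C\|\nabla\eta\|_\infty$.

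**Lemma 4.1.** *Let $\varphi\in\mathcal O$ and $\eta\in\mathcal W$. If $t\ge0$, $\varphi_t\in\mathcal O$ and $t\|\eta_y\|_\infty\le\frac12$, then*

$$
F(\varphi_t)\le F(\varphi)+tF'(\varphi)\eta+Ct^2\|\nabla\eta\|_\infty^2 . \tag{4.1}
$$

*If $\varphi_t\in\mathcal O$ for all small $t>0$, then $F'(\varphi)\eta$ is the right derivative of $F(\varphi_t)$ at $t=0$.*

*Proof.* Composition with $\mathcal F_t^{-1}$ is a bijection from the pairs admissible for $\varphi$ onto those admissible for $\varphi_t$. For any such pair $V=(\tilde p,\tilde\psi)$, a change of variables in (2.1) gives the exact formula

$$
J(\varphi_t,V\circ\mathcal F_t^{-1})=J(\varphi,V)+tD(V)\eta+\frac{t^2}{2}\int_\Pi\big(k\tilde p_y^2+k^{-1}\tilde\psi_y^2\big)\frac{|\nabla\eta|^2}{1+t\eta_y}.
$$

Taking for $V$ the pair $U$ of states proves (4.1).

For general $V$ put $N=\|\nabla(V-U)\|$. Then

$$
J(\varphi,V)\ge F(\varphi)+cN^2,\qquad |D(V)\eta-D(U)\eta|\le C(N+N^2)\|\nabla\eta\|_\infty .
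$$

The last term of the exact formula is nonnegative. Minimizing over $V$, we find $F(\varphi_t)\ge F(\varphi)+tF'(\varphi)\eta-O(t^2)$ as $t\to0+$. ∎

**Definition 4.1.** The set of *admissible directions* and the *size of the shape derivative* are

$$
\mathcal V=\big\{\eta\in\mathcal W\ \big|\ |\nabla\eta|\le\tfrac12,\ \ \eta(x,\gamma(x))\ge0,\ \ \eta(x,y_1)\le0\big\},
$$

$$
\delta(\varphi)=\max_{\eta\in\mathcal V}\big(-F'(\varphi)\eta\big).
$$

The maximum is attained, by the Arzelà–Ascoli theorem and weak-$*$ convergence of the derivatives. If $\eta\in\mathcal V$ and $t\in[0,1]$, then $y\mapsto y+t\eta(x,y)$ is increasing, so $\varphi_t\in\mathcal O$.

**Theorem 4.1.** *Every $\varphi\in\mathcal O$ satisfies*

$$
F(\varphi)^2\le C\,\delta(\varphi).
$$

*Proof.* Write the graph given by Theorem 3.1 as $\chi=\theta(\varphi,\varphi_H)$, where $\theta(a,b)$ is $a\wedge b$, $a\vee b$ or $b$. In the last case $H=y_1$. Extend $\varphi_H$ by the value $H$ to $x<0$. For $\varepsilon>0$ put

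$$
m(x)=\frac1\varepsilon\int_{x-\varepsilon}^x\varphi_H,\qquad \chi_\varepsilon=\theta(\varphi,m).
$$

Since $\varphi_H$ is nonincreasing,

$$
\varphi_H\le m\le H=m(0),\qquad |m'|\le H_1/\varepsilon,\qquad \int_0^L(m-\varphi_H)\le H_1\varepsilon .
$$

Thus $\chi_\varepsilon\in\mathcal O$, $\chi_\varepsilon\ge\chi$ and $\int(\chi_\varepsilon-\chi)\le H_1\varepsilon$.

Enlarging a domain does not increase the minima of $A$ and $B_{y_1}$, so only the area term of (2.1) can grow. By Theorem 3.1, every $\zeta\in\mathcal O$ with $\zeta\ge\chi_\varepsilon$ therefore satisfies

$$
F((1-t)\varphi+t\zeta)\le F(\varphi)-t\Big(cF(\varphi)-C\varepsilon-C\int_0^L(\zeta-\chi_\varepsilon)\Big),\qquad t\in[0,1]. \tag{4.2}
$$

Let $\rho(y)$ equal $0$ for $y\le y_2$, equal $1$ for $y\ge y_0$, and be linear in between. For $\varepsilon\le1$ put

$$
\eta(x,y)=\rho(y)\,\big[\theta\big(y\vee\gamma(x),m(x)\big)-\big(y\vee\gamma(x)\big)\big].
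$$

Then $|\nabla\eta|\le C/\varepsilon$. In each of the three cases,

$$
\theta(y_1,H)=y_1,\qquad \theta(\gamma,m)\ge\gamma,\qquad \theta(y_1,m)\le y_1 .
$$

As $\gamma(0)=y_1$, it follows that $c\varepsilon\eta\in\mathcal V$.

The field $\eta$ produces the graphs $\varphi_t=(1-t)\varphi+t\chi_\varepsilon$. Lemma 4.1 and (4.2) with $\zeta=\chi_\varepsilon$ now give

$$
cF(\varphi)-C\varepsilon\le-F'(\varphi)\eta\le C\delta(\varphi)/\varepsilon .
$$

If $F(\varphi)>0$, take for $\varepsilon$ a small fixed multiple of $F(\varphi)$. This is allowed by (2.7), and it proves the theorem. ∎

## 5. Convergence of steepest descent

Fix a step parameter $\tau>0$ and any $\varphi^0\in\mathcal O$, for example the completely wet dam $\varphi^0\equiv y_1$. Given $\varphi^n$, one step of the method is as follows.

1. Compute the states $p^n,\psi^n$.
2. Find $\eta^n\in\mathcal V$ minimizing the linear functional $F'(\varphi^n)$.
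3. Put $\varphi^{n+1}(x)=\varphi^n(x)+t_n\eta^n(x,\varphi^n(x))$, with $t_n=\tau\delta(\varphi^n)$.

This is the steepest descent method of [**7**], restricted to vertical deformations. A Lipschitz initial graph gives Lipschitz iterates, but no uniform bound on their slopes is imposed or needed.

**Lemma 5.1.** *Every $\varphi\in\mathcal O$ and its states satisfy*

$$
\begin{gathered}
|Q(\psi)-Q_*|+\|p-p_*\|\le CF(\varphi)^{1/2},\qquad
\|\varphi-\varphi_*\|_{L^1}\le CF(\varphi)^{1/3},\\
\|\nabla(p-p_*)\|+\|\nabla(\psi-\psi_*)\|\le CF(\varphi)^{1/6}.
\end{gathered}
$$

*Proof.* The first estimate is (3.3). With $T=(\varphi,p,\psi)$, formula (2.1) gives $J(T\vee T_*)+J(T\wedge T_*)=F(\varphi)$. Applying (3.4) to both triples proves the second estimate. Finally,

$$
k\nabla(p-p_*)-\operatorname{curl}(\psi-\psi_*)=R-k\big(1_{\Omega(\varphi)}-1_{\Omega(\varphi_*)}\big)e .
$$

By (2.2), the two terms on the left are orthogonal with respect to the weight $k^{-1}$. The right side has norm at most $CF(\varphi)^{1/6}$. ∎

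**Theorem 5.1.** *There is $\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$, every $\varphi^0\in\mathcal O$ and every $n\ge1$, the iterate $\varphi^n$ belongs to $\mathcal O$ and*

$$
F(\varphi^n)\le C(\tau n)^{-1/3}.
$$

*Moreover,*

$$
\begin{gathered}
|Q(\psi^n)-Q_*|+\|p^n-p_*\|\le C(\tau n)^{-1/6},\qquad
\|\varphi^n-\varphi_*\|_{L^1}\le C(\tau n)^{-1/9},\\
\|\nabla(p^n-p_*)\|+\|\nabla(\psi^n-\psi_*)\|\le C(\tau n)^{-1/18}.
\end{gathered}
$$

*The constants $\tau_0$ and $C$ depend only on $L,y_0,y_1,y_2,k_0,k_1$.*

*Proof.* Since $\delta$ is bounded on $\mathcal O$, we have $t_n\le1$ for small $\tau_0$. Decreasing $\tau_0$ if necessary, we obtain from (4.1) and Theorem 4.1

$$
F(\varphi^{n+1})\le F(\varphi^n)-\frac\tau2\,\delta(\varphi^n)^2\le F(\varphi^n)-c\tau F(\varphi^n)^4 .
$$

As long as the cost is positive, this implies $F(\varphi^{n+1})^{-3}\ge F(\varphi^n)^{-3}+3c\tau$. The first estimate follows, and Lemma 5.1 gives the others. ∎

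**Remark 5.1.** The same proof covers any line search in $t\in[0,1]$ which does at least as well as the step $t_n$. For Lipschitz iterates, Remark 2.2 shows that the original cost of [**13**] is also $O(n^{-1/3})$ along this sequence.

## 6. Approximation of (P)

In computations the design variables are the nodal values of a piecewise linear graph. Fix a partition of $[0,L]$ with mesh size at most $h$, and a number $\Lambda\ge1$. Let

$$
\mathcal O_h=\{\varphi\in\mathcal O\mid\varphi\text{ is continuous and piecewise linear on the partition},\ |\varphi'|\le\Lambda\}.
$$

This is a compact convex set of finite dimension, and it contains $\varphi\equiv y_1$. The discrete problem is

$$
(\mathrm P_h)\qquad\text{minimize }F\text{ over }\mathcal O_h .
$$

For $\varphi,\zeta\in\mathcal O_h$, the field $\eta=(\zeta-\varphi)(x)\rho(y)$ belongs to $\mathcal W$ and satisfies $|\nabla\eta|\le C\Lambda$. It moves $\varphi$ along the segment towards $\zeta$. Put

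$$
\delta_h(\varphi)=\max_{\zeta\in\mathcal O_h}F'(\varphi)\big[(\varphi-\zeta)\rho\big].
$$

We call $\varphi$ a *stationary point* of $(\mathrm P_h)$ if $\delta_h(\varphi)=0$. Every local minimizer is stationary, by Lemma 4.1.

The conditional gradient method [**10**] chooses a maximizer $\zeta^n$ in the definition of $\delta_h(\varphi^n)$ and sets

$$
\varphi^{n+1}=\varphi^n+t_n(\zeta^n-\varphi^n),\qquad t_n=\tau\Lambda^{-2}\delta_h(\varphi^n).
$$

**Theorem 6.1.** *Every $\varphi\in\mathcal O_h$ satisfies*

$$
F(\varphi)\le C\big(\delta_h(\varphi)+\Lambda^{-1}+\Lambda h\big). \tag{6.1}
$$

*There is $\tau_0>0$ such that, for $\tau\in(0,\tau_0]$ and every $\varphi^0\in\mathcal O_h$, the conditional gradient iterates satisfy*

$$
F(\varphi^n)\le C\Big(\frac{\Lambda^2}{\tau n}+\frac1\Lambda+\Lambda h\Big). \tag{6.2}
$$

*The constants do not depend on $h$, $\Lambda$ or $\varphi^0$. In particular, let $h\le1$ and $\Lambda=h^{-1/2}$. Then every stationary point of $(\mathrm P_h)$, and every iterate with $\tau n\ge h^{-3/2}$, satisfies*

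$$
F(\varphi)\le Ch^{1/2},\qquad \|\varphi-\varphi_*\|_{L^1}\le Ch^{1/6}.
$$

*Proof.* Take $\varepsilon=H_1/\Lambda$ in the construction of $\chi_\varepsilon$. Then $\varphi$ and $m$ are $\Lambda$-Lipschitz, and so is $\chi_\varepsilon$. Let $\zeta$ be the nodal interpolant of $(\chi_\varepsilon+\Lambda h)\wedge y_1$. On each interval of the partition, both nodal values of $\zeta$ are upper bounds for $\chi_\varepsilon$. Hence

$$
\zeta\in\mathcal O_h,\qquad \chi_\varepsilon\le\zeta\le\chi_\varepsilon+2\Lambda h .
$$

Now (4.2) and Lemma 4.1 give (6.1).

Since $\delta_h\le C\Lambda$, for small $\tau_0$ we have $t_n\le1$, and (4.1) applies. It yields

$$
F(\varphi^{n+1})\le F(\varphi^n)-\frac{\tau}{2\Lambda^2}\,\delta_h(\varphi^n)^2 .
$$

Put $a_n=\big(F(\varphi^n)-C(\Lambda^{-1}+\Lambda h)\big)_+$, with the constant of (6.1). Then

$$
a_{n+1}\le\big(a_n-c\tau\Lambda^{-2}a_n^2\big)_+ .
$$

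As long as $a_{n+1}>0$, this gives $a_{n+1}^{-1}\ge a_n^{-1}+c\tau\Lambda^{-2}$, which proves (6.2). The last assertions follow from (6.1), (6.2) and Lemma 5.1. ∎

**Remark 6.1.** Suppose that the derivative is evaluated at admissible approximate states, such as conforming finite element solutions, with $H^1$ error at most $\kappa\le1$. The estimate for $D$ in the proof of Lemma 4.1 shows that $\delta_h$ changes by at most $C\Lambda\kappa$. A graph which is stationary for the approximate derivative therefore has cost at most $C(\Lambda^{-1}+\Lambda h+\Lambda\kappa)$.

## 7. Conclusions

For a rectangular dam with $k=k(x)$ and positive tailwater, a small shape derivative forces a small cost throughout $\mathcal O$, however irregular the trial graph is. Steepest descent thus finds the free boundary from every admissible initial shape. With the slope bound $h^{-1/2}$, all stationary points of the piecewise linear problems converge to it as $h\to0$. The exponents are not claimed to be optimal.

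The proof uses the vertical walls, the independence of $k$ from $y$, and the outflow constraint on the dual field. Sloping walls, permeabilities that vary with height, and descent for the cost without this constraint are not covered.
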